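\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\opt}{opt}

\begin{document}
\title{Tight Bounds for Partition-Independent Data-Distributed Metric $k$-Center}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In data-distributed $k$-center, $n$ points of a metric space are split among machines, and $k$ centers are chosen by merging small summaries of the parts. We ask what it costs to get the same centers however the points are split and merged.

Let $2\le k\le n^{o(1)}$ and let summaries store $n^\delta$ points, where $0<\delta<1$ and $1/\delta$ is not an integer. We prove that the best approximation ratio is exactly $3^{\lfloor 1/\delta\rfloor}+1$, whereas $2\lfloor 1/\delta\rfloor+2$ is possible if the centers may depend on the partition. The upper bound is a polynomial-time randomized coreset satisfying $g(A\cup B)=g(g(A)\cup g(B))$. The lower bound allows unlimited computation and side information. Deterministic coresets satisfying this identity need linear size for any constant ratio. In high-dimensional Euclidean space, the best ratio of randomized ones is $\Theta(\sqrt{1/\delta})$.
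\end{abstract}

\section{Introduction}
Distributed clustering algorithms often replace each part of the data by a few representative points. Composable coresets~\cite{IMMM} combine these representatives once, and mergeable summaries~\cite{ACH} combine them repeatedly along an arbitrary tree.

For metric $k$-center, running Gonzalez's algorithm~\cite{Gon} on each part and then on the union of the results gives ratio $4$~\cite{MKC}. This is optimal for a natural class of algorithms that send a subset of each part to a coordinator~\cite{CKR}. With $h$ levels of merging, the memory drops to about $k(n/k)^{1/h}$ and the ratio becomes $2h$; see~\cite{GMMO,MW}. Randomized algorithms that revisit the input achieve $2+\epsilon$~\cite{IM,HZ}.

Aghamolaei and Ghodsi~\cite{AG} introduced \emph{ordered composable coresets}, in which the machines share an ordering of the points so that they arrive at a common solution. Their approach suggests two requirements: the local coresets should contain the global one, and a machine given the global one should select nothing else. Their subroutine, the first maximal independent set of a disk graph, does not meet the first requirement. For the points $0,1,2$ of a line, in this order and at radius $1$, it selects $\{0,2\}$, but a machine holding $\{1,2\}$ discards $2$.

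We ask whether any coreset meets both requirements, and at what price. More generally, how good can the centers be if they must not depend on the partition or on the order of the merges? Independence of the merge tree is required in the model of Feldman et al.~\cite{FMS}, and the two requirements form the path independence of choice theory~\cite{Plo,AM}. We know of no earlier study of either condition for $k$-center in general metrics.

\subsection{Contributions}
Our coreset gives the points disks of random relative sizes. It scales the disks up until they stop certifying that more than $k$ clusters are needed, and discards every disk that contains another. Our lower bound moves discarded points without changing the output, tripling their distances in each step.

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the ratio $3^{\lfloor1/\delta\rfloor}+1$ stated in the abstract. As the size falls below $n,n^{1/2},n^{1/3},\ldots$, the optimal ratio becomes $4,10,28,\ldots$. Table~\ref{tab} lists all the results.

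\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Model & Approximation ratio & Size\\
\hline\hline
partition-dependent (known) & $2h$ & $O(hk(n/k)^{1/h})$\\
\hline
path-independent coreset & $3^{h-1}+1$ (Thm.~\ref{thm:upper}) & $O(hk(n/k)^{1/h})$\\
partition-independent summary & $\ge 3^h+1$ (Thm.~\ref{thm:lower}) & $o(n^{1/h}/(h\log n))$\\
\hline
path-independent, deterministic & $\ge 2^{\lfloor (n-1)/s\rfloor}-1$ (Thm.~\ref{thm:det}) & $s$\\
path-independent, Euclidean & $\Theta(\sqrt h)$ (Thm.~\ref{thm:euc}) & $n^{1/h}$\\
\hline
\end{tabular}
\caption{Bounds for an integer $h\ge1$. In the last row, $h$ is fixed, $k=n^{o(1)}$, and the dimension is unrestricted.}\label{tab}
\end{table}

Throughout, $2\le k\le n/2$. Our lower bounds concern merging, where a discarded point is never read again. They do not apply to algorithms that reshuffle or revisit the input, such as those of~\cite{AG,IM,HZ}. We use no theorem of~\cite{AG}.

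\subsection{Preliminaries}
\subsubsection{Metric $k$-Center}
An \emph{input} is a metric space $(S,d)$ whose points have distinct indices in $[n]$. The indices play the role of the ordering in~\cite{AG}. Except in Section~\ref{sec:euc}, algorithms see only indices, distances, and a shared random seed that is independent of the input.

The cost of $C\subseteq S$ is $\max_{x\in S}d(x,C)$, and $\opt(S)$ is the least cost with $|C|\le k$. Gonzalez's algorithm repeatedly adds the point farthest from the current centers; we break ties by index. On any $T\subseteq S$, its $k$ centers cover $T$ with radius $2\opt(S)$, since otherwise $k+1$ points would be pairwise farther apart than $2\opt(S)$. We write $T+x$ and $T-x$ for adding and removing a point.

\subsubsection{Disk Graph}
Given positive weights $w$ and $R>0$, think of $x$ as a disk of radius $Rw(x)$. The complement of the disk graph, denoted by $G_R(S)$, joins $x$ and $y$ if
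\[
d(x,y)\ge R\,(w(x)+w(y)).
\]
For a graph $G$, let $\bar\vartheta(G)$ be the Lov\'asz number of its complement. It lies between the clique number and the chromatic number of $G$~\cite{Lov}. It equals the strict vector chromatic number~\cite{KMS}, so $\bar\vartheta(G)\le\bar\vartheta(G')$ whenever there is a homomorphism from $G$ to $G'$. It can be computed within $\epsilon$ in time polynomial in the size of $G$ and $\log(1/\epsilon)$~\cite{GLS}.

\subsubsection{Composable Coresets}
\begin{definition}[Path-Independent Coreset]
A rule $g$ with $g(S)\subseteq S$ is \emph{path-independent} if, for every seed and all subsets $A,B$ of an input,
\[
g(A\cup B)=g(g(A)\cup g(B)).
\]
Its size is $\sup_S\mathbb E|g(S)|$. The centers are computed from $g(S)$ and belong to it.
\end{definition}

The following classical lemma~\cite{AM} identifies this property with the two requirements above.

\begin{lemma}\label{lem:axioms}
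A rule is path-independent if and only if
\begin{itemize}
\item[(H)] $T\subseteq S$ implies $g(S)\cap T\subseteq g(T)$, and
\item[(O)] $g(S)\subseteq T\subseteq S$ implies $g(T)=g(S)$.
\end{itemize}
\end{lemma}
\begin{proof}
By (H), $g(A\cup B)\subseteq g(A)\cup g(B)$, and then (O) gives the identity. Conversely, $A=T$ and $B=S\setminus T$ give (H), and $A=B=S$ gives $g(g(S))=g(S)$. Hence, if $g(S)\subseteq T\subseteq S$, then $g(T)=g(T\cup g(S))=g(g(T)\cup g(S))=g(S)$.
\end{proof}

\subsubsection{Mergeable Summaries}
A \emph{summary} consists of stored points and arbitrary side information. Each point starts as its own summary. A merge reads the summaries of two disjoint sets and the distances between their stored points, and it stores a subset of those points. A binary \emph{merge tree} specifies the merges. At most $k$ centers are named using the final summary and the distances between its stored points.

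\begin{definition}[Partition-Independent Summary]
A summary is \emph{partition-independent} if, for every seed and input, all merge trees give the same centers. It has size $s\ge1$ if, for every input and merge tree, the final summary stores at most $s$ points in expectation.
\end{definition}

A coreset or summary has \emph{ratio} $\alpha$ if, on every input $S$, its centers cost at most $\alpha\opt(S)$ with probability at least $1/2$. Every path-independent coreset gives a partition-independent summary, since merging along any tree produces $g(S)$.

For comparison, we recall merge-and-reduce~\cite{GMMO}. Keep $h$ buffers, with new points entering the first, and merge summaries buffer by buffer. When a buffer other than the last exceeds $k(n/k)^{1/h}$ points, empty it and pass its $k$ Gonzalez centers to the next one. The last buffer never overflows. Running Gonzalez's algorithm on all stored points gives ratio $2h$, but the centers depend on the tree.

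\section{A Path-Independent Coreset for $k$-Center}
First we define the coreset and prove that it is path-independent. Then we bound its radius and size. The sampling levels resemble those of Thorup and Zwick~\cite{TZ}, and at a fixed scale the pruning resembles clustering with random shifts~\cite{MPX}. The main difficulty is to choose a scale that can be recovered exactly from the surviving points.

Let $D=(n/(k+1))^{1/h}$. The seed gives each index an independent level $\ell\in\{0,\ldots,h-1\}$ with
\[
\Pr[\ell\le j]=p_j:=D^{j+1-h}.
\]
A point of level $\ell$ has weight $w=3^{\ell}$. The seed also contains a uniformly random $\kappa\in(k,k+1)$. Call a graph \emph{large} if $\bar\vartheta(G)>\kappa$. We use three properties:
\begin{enumerate}
\item[(L1)] a graph containing a clique on $k+1$ vertices is large;
\item[(L2)] a $k$-colorable graph is not large;
\item[(L3)] if a large graph has a homomorphism to $G'$, then $G'$ is large.
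\end{enumerate}

\begin{algorithm}[h]
\caption{Path-Independent Parametric Pruning}\label{alg}
\begin{algorithmic}[1]
\Require An input $S$, an integer $k$, and the seed
\Ensure A coreset $g(S)$
\State Let $R(S)$ be the largest $R>0$ for which $G_R(S)$ is large, or $0$ if there is none.
\State Say that $x$ \emph{dominates} $u\ne x$ if $d(u,x)\le R(S)\,(w(u)-w(x))$.
\State \textbf{return} the points of $S$ that no point of $S$ dominates.
\end{algorithmic}
\end{algorithm}

The graph $G_R(S)$ loses edges as $R$ grows and eventually has none. Thus $R(S)$ is well defined, and it is $0$ or one of the values $d(x,y)/(w(x)+w(y))$.

\begin{lemma}\label{lem:pi}
The rule of Algorithm~\ref{alg} is path-independent.
\end{lemma}
\begin{proof}
If $T\subseteq S$, then $R(T)\le R(S)$ by (L3). Domination forces $w(x)<w(u)$, so domination in $T$ implies domination in $S$. This proves (H).

For (O), let $R=R(S)$. If $R=0$, then $g(S)=S$, so assume $R>0$. Starting from $u\in S$, repeatedly move to a dominating point. The weights decrease, so we stop at some $\pi(u)\in g(S)$. The triangle inequality gives
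\begin{equation}\label{eq:move}
d(u,\pi(u))\le R\,(w(u)-w(\pi(u))).
\end{equation}
If $uv$ is an edge of $G_R(S)$, then
\[
d(\pi(u),\pi(v))\ge d(u,v)-d(u,\pi(u))-d(v,\pi(v))
\ge R\,(w(\pi(u))+w(\pi(v))).
\]
So $\pi$ is a homomorphism from $G_R(S)$ to $G_R(g(S))$. By (L3), $R(T)=R$ whenever $g(S)\subseteq T\subseteq S$. In such a set $T$, the points of $g(S)$ remain undominated, and every other point $u$ is dominated by $\pi(u)$.
\end{proof}

\begin{lemma}\label{lem:radius}
Every point of $S$ is within distance $(3^{h-1}-1)\opt(S)$ of $g(S)$.
\end{lemma}
\begin{proof}
All weights are at least $1$. For $R>\opt(S)$, the optimal clusters therefore form a proper $k$-coloring of $G_R(S)$. By (L2), $R(S)\le\opt(S)$. Now apply~\eqref{eq:move}.
\end{proof}

The size bound is a leave-one-out argument, as in the sampling lemma of~\cite{GW}.

\begin{lemma}\label{lem:size}
For every input $S$, $\mathbb E|g(S)|\le h(k+1)D$.
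\end{lemma}
\begin{proof}
Call $u\notin X$ \emph{exposed to} $X$ unless $X$ contains $k+1$ points whose pairwise distances are at least $d(u,X)$.

In any set $Y$, at most $k+1$ points $u$ are exposed to $Y-u$. Otherwise, take $k+2$ of them, and let $u$ minimize $d(u,Y-u)$ among these. The other $k+1$ have pairwise distances at least $d(u,Y-u)$, a contradiction.

Fix $j\le h-2$, and let $X$ consist of the points of $S$ of level at most $j$. Suppose $u$ has level $j+1$ and is not exposed to $X$. By (L1), $R(S)\ge d(u,X)/(2\cdot3^j)$. The point $x\in X$ nearest to $u$ has $w(u)-w(x)\ge2\cdot3^j$, so it dominates $u$. Hence all points of $g(S)$ of level $j+1$ are exposed to $X$.

Let $q_u$ be the probability that $u$ is exposed to $X-u$. This event is independent of the level of $u$. Taking $Y=X$ gives $\sum_u p_jq_u\le k+1$. The expected number of points of $g(S)$ of level $j+1$ is therefore at most
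\[
\sum_u(p_{j+1}-p_j)q_u\le(k+1)D.
\]
Level $0$ contributes at most $np_0=(k+1)D$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every integer $h\ge1$, metric $k$-center has a path-independent coreset of size at most $h(k+1)^{1-1/h}n^{1/h}$ whose centers cost at most $(3^{h-1}+1)\opt(S)$ for every input and every seed.
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:pi}--\ref{lem:size} and run Gonzalez's algorithm on $g(S)$. This adds at most $2\opt(S)$ to the radius.
\end{proof}

Algorithm~\ref{alg} tests $O(|S|^2)$ graphs. The random threshold lets us perform these tests exactly. There are fewer than $2^{m^2/2}$ graphs on $m$ vertices, so with probability $1-O(1/n)$ we have $|\kappa-\bar\vartheta(G)|\ge2^{-m^2}/n$ for all $m$ and all $m$-vertex graphs $G$. Every test then takes time polynomial in $|S|$ and $\log n$. For constant $k$, one can instead call a graph large when it contains a $(k+1)$-clique, which also satisfies (L1)--(L3).

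\section{Lower Bounds for $k$-Center}
\subsection{Partition-Independent Summaries}
Fix a partition-independent summary of size $s$. Say that an input $T$ \emph{forgets} $x\in T$ if $x$ is not stored after the points of $T$ are merged one at a time in index order.

\begin{lemma}\label{lem:forget}
Fix the seed. Let $S,S'$ be inputs with the same indices, and let $T_1,\ldots,T_m$ be disjoint sets on each of which they agree. Suppose $T_i$ forgets $x_i$ for each $i$, and $S,S'$ differ only on pairs containing some $x_i$. Then $S$ and $S'$ receive the same centers.
\end{lemma}
\begin{proof}
Use a merge tree that first builds each $T_i$ in index order. The executions on $S$ and $S'$ read the same distances, so they return the same centers. By partition independence, the choice of tree does not matter.
\end{proof}

Let $H_n=\sum_{i\le n}1/i$ and $b=\lceil10hsH_n\rceil+1$, so that $b>20$. Assume $n\ge42b^h$. Take disjoint sets $Q,Q',F$ of sizes $20b^h$, $b$ and $k-2$, which have at most $n$ points in total. Fix a point $o\in Q'$ and sets
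\[
Q\supset V_0\supset V_1\supset\cdots\supset V_h=\{u\},\qquad |V_j|=b^{h-j}.
\]
Assign indices to all these points by a uniformly random injection into $[n]$.

\begin{lemma}\label{lem:witness}
With probability at least $9/10$, the following holds for every $0\le j<h$. There are pairwise disjoint sets $N_j(x)\subseteq V_j\setminus V_{j+1}$, one for each $x\in V_{j+1}$, such that $N_j(x)+x$, with all distances equal to $2\cdot3^j$, forgets $x$.
\end{lemma}
\begin{proof}
Fix $j$ and let all distances be $2\cdot3^j$. List $V_{j+1}$ and $V_j\setminus V_{j+1}$ in orders that do not depend on the indices. Each $x\in V_{j+1}$ in turn starts with $N_j(x)=\emptyset$. As long as $N_j(x)+x$ does not forget $x$, it \emph{requests} the next unused point of the second list and adds it to $N_j(x)$. The process fails if a request finds that list exhausted.

We claim that $x$ makes more than $t$ requests with probability at most $s/(t+1)$. We may assume $t\le|V_j\setminus V_{j+1}|$. Condition on the seed, the indices of $V_{j+1}$, and the indices of the points used before the turn of $x$. More than $t$ requests require that $t$ further points are available and that these points together with $x$ do not forget $x$. Their indices have the same conditional distribution as those of a fixed set $Z\subseteq Q\setminus V_0$ of $t$ points. Removing the conditioning, the probability is at most the probability that $Z+x$ does not forget $x$. By symmetry among these $t+1$ points, this is at most $s/(t+1)$.

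The expected number of requests is thus at most $|V_{j+1}|sH_n$. The second list has $(b-1)|V_{j+1}|$ points, so Markov's inequality bounds the failure probability by $1/(10h)$. Sum over $j$.
\end{proof}

Next we define a family of metrics. Take a rooted forest on $Q$ and radii $\rho\colon Q\to[1,3^h]$ such that each parent has at least three times the radius of each of its children. Regard the points of $Q'$ as isolated vertices of radius $1$. For distinct $x,y\in Q\cup Q'$, set
\[
d(x,y)=\begin{cases}
1&\text{if }x,y\in Q',\\
|\rho(x)-\rho(y)|&\text{if one is an ancestor of the other},\\
\rho(x)+\rho(y)&\text{otherwise}.
\end{cases}
\]
Each point of $F$ is at distance $3^h+1$ from all other points.

\begin{lemma}\label{lem:metric}
The function $d$ is a metric.
\end{lemma}
\begin{proof}
First omit $F$ and all but one point of $Q'$. Every distance is at least the difference of the radii. So we need only check $d(x,y)\le d(x,z)+d(z,y)$ when $d(x,y)=\rho(x)+\rho(y)$. This is immediate if one of the terms on the right is a sum of radii. Otherwise, $z$ is a common ancestor of $x$ and $y$, and the right side is at least $2\rho(x)+2\rho(y)$.

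The points of $Q'$ have identical distances, all at least $2$, to the points of $Q$, so they can be restored. All distances so far are at most $2\cdot3^h$, so $F$ can be restored as well.
\end{proof}

\begin{theorem}\label{thm:lower}
For every integer $h\ge1$, a partition-independent summary with ratio less than $3^h+1$ has size $\Omega(n^{1/h}/(h\log n))$.
\end{theorem}
\begin{proof}
If $n<42b^h$, the size bound holds. Otherwise, we use the construction above to show that the ratio is at least $3^h+1$.

Suppose the sets of Lemma~\ref{lem:witness} exist and that $Q'$, with all distances $1$, forgets $o$. The second event fails with probability at most $s/b\le1/10$, by symmetry.

For $0\le j<h$, define a metric $M_j$ using Lemma~\ref{lem:metric}. For $x\in V_0$, let $i\le j$ be largest with $x\in V_i$. Give $x$ radius $3^i$, with children $N_{i-1}(x)$ if $i\ge1$ and no children if $i=0$. The points of $Q\setminus V_0$ are isolated and have radius $1$. This is a forest because all the sets $N_i(x)$ are disjoint. Obtain $M'_j$ from $M_j$ by giving $u$ radius $3^h$ and making it the parent of all other roots in $V_0$. We claim that the inputs
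\[
M_0,\ M_1,\ \ldots,\ M_{h-1},\ M'_{h-1},\ \ldots,\ M'_1,\ M'_0
\]
all receive the same centers. There are three cases, and Lemma~\ref{lem:forget} applies in each.

\emph{Case 1: $M_j$ and $M_{j+1}$.} The points of $V_{j+1}$ are roots in both forests, and all other points keep their radii and children. So the metrics differ only on pairs meeting $V_{j+1}$. For $x\in V_{j+1}$, all distances in $N_j(x)+x$ equal $2\cdot3^j$ in both metrics. Indeed, these points are roots of radius $3^j$ in $M_j$, and in $M_{j+1}$ the point $x$ is at distance $3^{j+1}-3^j$ from its children. These disjoint sets forget their respective points $x$.

\emph{Case 2: $M_{h-1}$ and $M'_{h-1}$.} Only pairs containing $u$ change. All distances in $N_{h-1}(u)+u$ equal $2\cdot3^{h-1}$ in both metrics, and this set forgets $u$.

\emph{Case 3: $M'_{j+1}$ and $M'_j$.} Distances from $u$ to points outside $V_{j+1}$ do not change. So only pairs meeting $V_{j+1}-u$ change, and we use the sets of Case 1 for $x\ne u$.

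Finally, obtain $S$ from $M'_0$ by putting $o$ at distance $1$ from each point of $Q-u$ and at distance $3^h$ from $u$. This is a metric: outside $F$, it is the shortest-path metric of a unit-length clique on $Q'$, unit-length edges from $o$ to $Q-u$, and edges of length $3^h-1$ from $u$ to $V_0-u$. Since $Q'$ forgets $o$, Lemma~\ref{lem:forget} applies once more. Hence, with probability at least $8/10$, the input $S$ receives the same centers $C$ as $M_0$. Neither $S$ nor $M_0$ depends on the seed.

The centers $F\cup\{o,u\}$ show that $\opt(S)=1$. Centers of cost less than $3^h+1$ on $S$ must include all of $F$ and, to cover $u$, a point of $V_0+o$.

Condition on the seed and on the index sets of $Q,Q',F$. These determine $M_0$, and therefore $C$. The index set of $V_0$ is still a uniformly random twentieth of that of $Q$, and the index of $o$ is uniform in that of $Q'$. If $F\subseteq C$, at most two centers remain, and they meet $V_0+o$ with probability at most $2/20$.

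The cost on $S$ is thus at least $3^h+1$ with probability at least $7/10$. By averaging, this holds for some fixed assignment of indices.
\end{proof}

\subsection{Deterministic Ordered Coresets}
The ordering alone cannot replace the random levels of Algorithm~\ref{alg}.

\begin{theorem}\label{thm:det}
A deterministic path-independent coreset of size $s$ has ratio at least $2^{t}-1$, where $t=\lfloor(n-1)/s\rfloor$.
\end{theorem}
\begin{proof}
Assume $t\ge1$ and let $I_0=[n]$. For $0\le j<t$, let $Q_j$ be the coreset of $I_j$ with all distances $2^j$, and let $I_{j+1}=I_j\setminus Q_j$. Choose $u\in I_t$ and put $Q_t=\{u\}$.

On $T=Q_0\cup\cdots\cup Q_t$, use distance $2^j$ within $Q_j$ and distance $|2^i-2^j|$ between $Q_i$ and $Q_j$. This is a metric, since $|2^i-2^j|\ge2^{j-1}$ for $i\ne j$. For $x\in Q_{j+1}$, all distances in $Q_j+x$ are $2^j$, so (O) applied to $I_j$ gives $g(Q_j+x)=Q_j$. By (H), $g(T)\subseteq Q_0$, and then (O) gives $g(Q_0+u)\subseteq Q_0$. But $\opt(Q_0+u)\le1$, while $u$ is at distance $2^t-1$ from every point of $Q_0$.
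\end{proof}

\section{Path-Independent Coresets for Euclidean $k$-Center}\label{sec:euc}
Now the inputs lie in a Euclidean space, and $g$ is a measurable rule that may read coordinates. The exponential loss disappears. The upper bound uses the dimension reduction of Jiang, Krauthgamer and Sapir~\cite{JKS}, to which we add a path-independent choice of grid.

\begin{theorem}\label{thm:euc}
\begin{enumerate}
\item[(a)] If $n\ge(4k)^{6h}$, then in every dimension there is a path-independent coreset of size at most $n^{1/h}$ and ratio $O(\sqrt h)$.
\item[(b)] If $2\lceil4hs\rceil^h\le n$ with $s\ge1$, then in dimension $n+2$ every path-independent coreset of size $s$ has ratio at least $2\sqrt h/\pi$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $m=\lfloor\ln n/(4h)\rfloor$, so that $2^m\ge2k$, and let $K=k\cdot13^m$. Project to $\mathbb R^m$ by a matrix $P$ of independent standard Gaussians. Consider the nested grids of side $2^j$, $j\in\mathbb Z$. Let $\Lambda_j(S)$ contain, for each occupied cell of side $2^j$, the point of least index projected into it. Then $\Lambda_{j+1}(S)\subseteq\Lambda_j(S)$, and $|\Lambda_j(S)|\le2^m\le K$ for large $j$.

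Let $j(S)$ be the largest $j$ with $|\Lambda_j(S)|>K$. Define $g(S)$ as $\Lambda_{j(S)+1}(S)$ together with the $K+1$ points of least index in $\Lambda_{j(S)}(S)$. If there is no such $j$, put $j(S)=-\infty$ and $g(S)=S$. Since $P$ is almost surely injective on $S$, the size is at most $2K+1\le e^{4m}\le n^{1/h}$.

If $T\subseteq S$, then $j(T)\le j(S)$. A point of $\Lambda_j(S)\cap T$ belongs to $\Lambda_j(T)$, and its rank there is no larger. This gives (H), both when $j(T)=j(S)$ and when $j(T)<j(S)$. If also $g(S)\subseteq T$, then $j(T)=j(S)$ and both selected sets are unchanged. This gives (O).

Let $r=\opt(S)$, which we may assume is positive, and put $a=3r\sqrt{\ln n}$. For a unit vector $v$, the standard Gaussian tail bounds give
\[
\Pr[\|Pv\|>3\sqrt{\ln n}]\le n^{-2},\qquad
\Pr[\|Pv\|<\sqrt m/8]\le(e/64)^{m/2}\le4^{-m}.
\]
Let $c(x)$ be the optimal center of $x$. With probability at least $1-1/n-1/8$, all $x,y\in S$ satisfy
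\[
\|Px-Pc(x)\|\le a,\qquad
\|Pc(x)-Pc(y)\|\ge\tfrac{\sqrt m}{8}\,\|c(x)-c(y)\|.
\]
Choose $j$ with $a\le2^j\sqrt m<2a$. By comparing volumes, a ball of radius $a$ meets at most $(3\sqrt{2\pi e})^m\le13^m$ cells of side $2^j$. So $j(S)<j$ and $\Lambda_j(S)\subseteq g(S)$. Each $x$ therefore shares a cell with some $y\in g(S)$. Then $\|Pc(x)-Pc(y)\|\le4a$, and
\[
\|x-y\|\le2r+32a/\sqrt m=O(r\sqrt h).
\]
Gonzalez's algorithm adds at most $2r$.

(b) Let $b=\lceil4hs\rceil$, $\theta=\pi/(2h)$ and $\lambda=\cos\theta$. For $0\le j\le h$, let $Y_j$ consist of $b^j$ unit vectors
\[
\bigl(\lambda^j\cos j\theta,\ \lambda^j\sin j\theta,\ \sqrt{1-\lambda^{2j}}\,\mathbf e\bigr),
\]
using a different standard basis vector $\mathbf e\in\mathbb R^n$ for every point. Apply a uniformly random orthogonal map and assign random indices.

For $x\in Y_j$ with $j<h$, any two distinct vectors of $Y_{j+1}+x$ have inner product $\lambda^{2j+2}$. These points are therefore exchangeable, and $\Pr[x\in g(Y_{j+1}+x)]\le s/b^{j+1}$. With probability at least $1-hs/b\ge3/4$, none of these events occurs. Then (H) gives $g(\bigcup_jY_j)\subseteq Y_h$, and (O) gives $g(Y_0\cup Y_h)\subseteq Y_h$.

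The point of $Y_0$ is at distance $\sqrt2$ from $Y_h$, whereas
\[
\opt(Y_0\cup Y_h)\le\sqrt{2(1-\lambda^{2h})}\le\sqrt{2h}\,\sin\theta\le\frac{\pi}{\sqrt{2h}}.
\]
Averaging fixes the orthogonal map and the indices.
\end{proof}

\section{Conclusion and Open Problems}
We determined the best ratio of partition-independent summaries for metric $k$-center when $k=n^{o(1)}$. For constant $k$ and $h$, the size at which it jumps from $3^{h-1}+1$ to $3^h+1$ is determined up to a logarithmic factor. Three questions remain open: the exact trade-off for $k=n^{\Omega(1)}$, whether Theorem~\ref{thm:det} extends to all deterministic partition-independent summaries, and the best ratio when any two fixed merge trees need only agree with high probability.

\end{document}
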